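# Auditing a Private Release Mechanism on Its Own Source Table: Sharp Direct Reliability Inference without a Sealed Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliability audit estimates how often a randomized mechanism produces a valid release. It normally requires sealed target records that the mechanism has never seen. We ask what can be certified when a differentially private mechanism is scored on its own source table. Privacy bounds the probability $\kappa$ that one release is invalid and passes. Markov's inequality then bounds by $\kappa/c$ the probability that a fraction $c$ of releases do so. We prove a finite-sample certificate that improves this second step, and we determine the exact worst-case exponents. Under zero-concentrated privacy, a fixed fraction of releases falsely pass with probability $\kappa^{2+o(1)}$. Under $(\varepsilon,\delta)$-privacy, $\kappa=\delta^{1+o(1)}$, whereas a fixed fraction falsely pass with probability $\delta^{\lambda/\varepsilon+o(1)}$. Here $\lambda>\varepsilon$ is the score slack in log odds. A mechanism can therefore be certified at error levels that the same score cannot reach for one named release. Over a range of table sizes, no audit with nontrivial power has a better exponent, even if it knows the mechanism completely.

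## 1 Introduction

A data holder who plans to publish a private synthetic table wants to know whether the generator usually produces a useful one. Mahato and Dhungana [1] address this with ProxyGuard. Their direct mode scores independent releases on one sealed target. It lower-bounds the pass rate and subtracts an allowance for the *false-pass mass* $\beta$, the fraction of releases that are invalid but pass. If $\mathbb E\beta\le\kappa$, the allowance at level $\alpha$ is $\kappa/\alpha$. They show that the mean alone justifies nothing smaller.

Sealing has a cost. Their Spambase audit of AIM [2] withholds 40% of the records from a mechanism that is already differentially private. Since privacy limits overfitting, one could instead fit on every record and score on the same table.

A release can then falsely pass for two reasons. The table may be unrepresentative, or the mechanism may draw a rare output that reveals too much about it. Single-release generalization bounds combine these events. A reliability claim tolerates rare outputs, and is threatened only by tables on which *many* outputs mislead. How rare are those tables?

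**Contributions.** **First,** we give a finite-sample reliability certificate that needs no sealed records. It applies to any privacy curve and pays nothing for composition across audit draws. **Second,** we determine the worst-case tail of $\beta$ on the exponential scale under concentrated and approximate privacy. Its exponent strictly exceeds the one that Markov's inequality extracts from any single-release bound. **Third,** we prove that the exponent is optimal among all audits, in a stated range of table sizes.

Under $\rho$-zero-concentrated privacy (zCDP), one release has error exponent $\lambda^2/(4\rho)$ and the mechanism claim has exponent $\lambda^2/(2\rho)$. At equal slack and a small common error level, direct mode thus tolerates twice the privacy parameter.

## 2 Related work

ProxyGuard [1] and AuditLock [3] protect their audit samples from the generator. Repeated splitting reuses a table, but each fit still omits its own evaluation records [4]. We certify the mechanism fitted to the whole table.

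Dwork et al. [5] showed that differential privacy implies generalization. Bassily et al. [6] obtained the optimal order for $(\varepsilon,\delta)$-privacy, and Jung et al. [7] improved the constants. One-run privacy audits give related tail bounds [8, 9]. In particular, Mahloujifar, Melis and Chaudhuri [9] use a recursion over the number of correct guesses, and our recursion for $\mathbb E\beta$ adapts that idea. All these results take probability jointly over the table and one output. In our notation, they bound the mean of $\beta$.

Uniform-stability bounds [10, 11] do control averages over outputs, conditional on the table. Their general deviation bounds contain the stability parameter times $\log(1/\alpha)$. Since $\rho$-zCDP gives stability of order $\sqrt\rho$, they yield an exponent of order at most $\rho^{-1/2}$. Ours has order $\rho^{-1}$ and an exact constant.

Our upper bound uses an exchangeable pair, as in Stein's method for concentration [12]. Our lower bound applies the exponential mechanism [13] to a random code. The new steps are a recursion for the tail of $\beta$ and a choice of selection weights that matches it.

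## 3 What it means to audit a mechanism on its source table

### 3.1 Table, releases, and requirements

Let $Z=(Z_1,\dots,Z_n)$ contain i.i.d. records from an unknown distribution $P$. On table $z$, the mechanism draws a release from $G(z)$. The release includes any downstream model fitted to it. All maps are assumed measurable.

Each of finitely many requirements $j$ has a loss $\ell_j(q,\cdot)\in[0,1]$, a limit $\tau_j$, and a cutoff $t_j$, with $0<t_j<\tau_j<1$. The true risk and table risk of release $q$ are
$$
\mu_j(q)=\mathbb E\,\ell_j(q,Z_1),\qquad \hat\mu_j(q,z)=\frac1n\sum_{i=1}^n\ell_j(q,z_i).
$$
A release is *valid* if $\mu_j(q)<\tau_j$ for all $j$. It *passes* if $\hat\mu_j(q,Z)\le t_j$ for all $j$.

Following [1], let $\eta$, $\pi$ and $\beta$ be the probabilities under $G(Z)$ that a release is valid, passes, and is invalid but passes, respectively. All three depend on $Z$. The reliability $\eta$ satisfies
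$$
\eta\ge\pi-\beta. \tag{1}
$$

### 3.2 Privacy in place of sealing

**Assumption 1 (Private mechanism).** The mechanism and requirements are fixed before $Z$ is drawn. There is a known nondecreasing concave function $g:[0,1]\to[0,1]$, with $g(x)\ge x$, such that
$$
G(z)(A)\le g\big(G(z')(A)\big)
$$
for every event $A$ and all tables $z,z'$ that differ in one record.

This is the trade-off formulation of privacy [14]. The following choices are valid.

| Guarantee | $g(x)$ |
|---|---|
| Mechanism ignores $Z$ (sealed target) | $x$ |
| $(\varepsilon,\delta)$-privacy | $\min\{1,e^\varepsilon x+\delta\}$ |
| $\rho$-zCDP | $\exp\{-(\sqrt{\log(1/x)}-\sqrt\rho)_+^2\}$ |

For the last row, recall that $\rho$-zCDP bounds the Rényi divergence of each order $v>1$ by $v\rho$ [15]. Hölder's inequality gives the curve $\inf_{v>1}(e^{v\rho}x)^{1-1/v}$ [16]. This infimum is concave and equals the displayed expression.

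**What the certificate does not claim.** It does not cover tuning on the raw table outside $G$. A reference model in a relative requirement must be fixed in advance or included in the private output. The audit verdict is not itself claimed to be private.

## 4 From source-table scores to reliability

### 4.1 A finite-sample certificate

Put $H=\lfloor n\min_j(\tau_j-t_j)\rfloor$ and $t_{j,h}=t_j+h/n$. For $1\le h\le H$, define
$$
a_h=\min_j\tau_j(1-t_{j,h}),\qquad
\lambda_h=\min_j\log\frac{\tau_j(1-t_{j,h})}{(1-\tau_j)t_{j,h}},\qquad
b_h=a_he^{-\lambda_h}.
$$
For an allowance $c\in(0,1)$, compute
$$
m_H=1,\qquad m_{h-1}=\min\{m_h,\ g(b_hm_h)/a_h\},
$$
$$
c_0=c,\qquad c_h=\inf\{x\in[0,1]:g(x)\ge c_{h-1}\},
$$
and set
$$
\boxed{\ \Psi(c)=\min_{\substack{0\le k\le H\\ c_k>0}}\ \frac{m_k}{c}\prod_{h=1}^k\frac{g(b_hc_h)}{a_hc_h}.\ } \tag{2}
$$

Draw $R$ releases independently from $G(Z)$. Let $\underline\pi$ be the one-sided Clopper–Pearson lower bound on their pass probability, at error level $\alpha_{\mathrm Q}$.

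**Theorem 2 (Direct inference without a sealed target).** Under Assumption 1,
$$
\mathbb E\beta\le m_0,\qquad \Pr(\beta\ge c)\le\Psi(c).
$$
Hence, for any $c$ fixed in advance with $\Psi(c)\le\alpha_{\mathrm Z}$ and any $R$,
$$
\Pr\big(\eta\ge[\underline\pi-c]_+\big)\ge1-\alpha_{\mathrm Q}-\alpha_{\mathrm Z}.
$$

The proof is in Appendix A.

**Interpretation.** The term $k=0$ in (2) is Markov's bound $m_0/c$. The other terms use privacy a second time. If a table has false-pass mass $c$, each neighbor has mass at least $c_1$ at a cutoff relaxed by $1/n$. Moreover, passing invalid releases become rapidly more common as the cutoff relaxes. The product follows both effects for $k$ steps before applying the mean bound. When $g(x)=x$, all terms in (2) coincide, and we recover a Markov correction.

### 4.2 The exact contamination penalty

Fix one requirement with $0<t<\tau<1$, and write
$$
\lambda=\log\frac{\tau(1-t)}{(1-\tau)t}.
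$$
We consider two privacy classes, with $\rho$ or $\delta$ depending on $n$.

| Class | Scale $K$ | Exponent $I(\gamma)$ |
|---|---|---|
| $\rho$-zCDP | $\lambda^2/(4\rho)$ | $2(1-\sqrt\gamma)$ |
| $(\varepsilon,\delta)$-privacy, fixed $0<\varepsilon<\lambda$ | $\log(1/\delta)$ | $(1-\gamma)\lambda/\varepsilon$ |

Let $\kappa_n=\sup\mathbb E\beta$ and $p_n(c)=\sup\Pr(\beta\ge c)$. The suprema range over all record distributions, losses, and mechanisms in the class.

**Theorem 3 (Exact false-pass exponents).** Let $n\to\infty$ with $(\log n)^2=o(K)$ and $K=o(n)$. Suppose $c=c(n)\le1-1/n$ and $K^{-1}\log(1/c)\to\gamma\in[0,1)$. Then
$$
\frac{\log\kappa_n}{K}\to-1,\qquad
\frac{\log p_n(c)}{K}\to-I(\gamma),\qquad
\frac{\log\Psi(c)}{K}\to-I(\gamma).
$$
In particular, for fixed $c\in(0,1)$,
$$
p_n(c)=\kappa_n^{\,2+o(1)}\quad\text{under zCDP},\qquad
p_n(c)=\kappa_n^{\,\lambda/\varepsilon+o(1)}\quad\text{under }(\varepsilon,\delta)\text{-privacy}.
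$$

Appendix A proves the upper bounds and Appendix B the lower bounds. Even with the exact value of $\kappa_n$, Markov's inequality gives only the exponent $1-\gamma$. This is strictly smaller than $I(\gamma)$ for every $\gamma<1$.

> **Mode-separation consequence.** Certifying one named release whenever it passes has worst-case error $\kappa_n$. At a small level $\alpha$, this requires $\rho\le(1+o(1))\lambda^2/(4\log(1/\alpha))$. Direct mode permits twice that value. Under approximate privacy, the named error stays at $\delta^{1+o(1)}$ for every fixed slack $\lambda>\varepsilon$, while the direct exponent grows in proportion to $\lambda$.

### 4.3 Optimality among all audits

An auditor could inspect the generator or rerun it on modified tables. To cover such strategies, call an *audit* any randomized decision rule based on $Z$, with full knowledge of $G$ and the loss.

**Theorem 4 (No audit has a better exponent).** In either class, suppose $\sqrt n=o(K)$ and $K=o(n)$. There are mechanisms $G_n$ in the class, losses, families of record distributions $\mathcal P_n$, and distributions $P_{0,n}$ with the following properties.

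1. Uniformly over $\mathcal P_n$, a release has both true risk and table risk at most $t$ with probability tending to one.
2. Every audit that validates $G_n$ with probability at least $1/2$ throughout $\mathcal P_n$ satisfies
$$
\Pr_{P_{0,n}}\big(\text{validate and }\eta\le1/n\big)\ge e^{-(I(0)+o(1))K}.
$$

The proof is in Appendix B. The direct certificate attains this exponent. For a reliability target $\eta_0\in(0,1)$, fix $c<1-\eta_0$, take $\alpha_{\mathrm Q}=e^{-I(0)K}$, and let $R/K\to\infty$. Validate when $\underline\pi-c>\eta_0$. Theorems 2 and 3 bound false validation by $e^{-(I(0)-o(1))K}$. Whenever the pass probability tends to one, so does $\underline\pi$, and hence so does the power.

## 5 A worked example

The gain can be large at an ordinary confidence level. Take $n=10{,}000$, $\tau=0.5$, $t=0.4$, $\alpha_{\mathrm Z}=0.025$, and a $(0,0.002)$-private mechanism.

Since $a_h\le0.3$ and $b_h\ge0.2$, induction gives $m_0\ge0.02$. The Markov allowance $m_0/\alpha_{\mathrm Z}$ is therefore at least $0.8$.

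For $h\le40$, we have $a_h\ge0.298$ and $b_h\le0.202$. Thus
$$
m_{19}\le\frac{0.002}{0.096}+\Big(\frac{0.202}{0.298}\Big)^{21}<0.0212.
$$
Taking $c=0.06$ and $k=19$ in (2) gives
$$
\Psi(0.06)\le\frac{0.0212}{0.06}\Big(\frac{0.202}{0.298}\Big)^{19}\prod_{i=11}^{29}\frac{i+5}{i}<0.021.
$$
A pass-rate lower bound of $0.95$ now certifies reliability $0.89$. The Markov correction certifies at most $0.15$.

## 6 Limits of the claim

The certificate is useful only when privacy is strong relative to the slack. We do not claim that it replaces sealing at the large privacy parameters of the prospective audits in [1]. Our neighbors differ by replacement of a record. An add-or-remove guarantee with curve $g$ gives Assumption 1 with $g\circ g$.

Theorem 2 holds at every sample size. Theorems 3 and 4 identify leading exponents, and do not show that (2) has optimal finite-sample constants. We report no experiments on real generators.

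## 7 Conclusion

A sufficiently private mechanism can be audited on the records it was fitted to. Tables on which many releases falsely pass are much rarer than individual false passes. Direct inference can use this difference, and the resulting error exponents are exact under both concentrated and approximate privacy.

## Appendix A. Proofs of the upper bounds

Let $\mathcal F_h(z)$ be the set of invalid releases with $\hat\mu_j(q,z)\le t_{j,h}$ for all $j$. Put $\beta_h(z)=G(z)(\mathcal F_h(z))$. We abbreviate $\beta_h(Z)$ to $\beta_h$, so that $\beta_0=\beta$.

**Lemma 5 (Weighted replacement inequality).** For $1\le h\le H$ and every nondecreasing $w:[0,1]\to[0,\infty)$,
$$
a_h\,\mathbb E[\beta_{h-1}\,w(\beta_{h-1})]\le\mathbb E[g(b_h\beta_h)\,w(g(\beta_h))].
$$

*Proof.* Choose an index $i$ uniformly, and obtain $Z'$ by replacing $Z_i$ with an independent record $Z_i'\sim P$. For invalid $q$, let $j=j(q)$ be its first failed requirement. Put
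$$
\omega(q)=\frac{a_h}{\tau_j(1-t_{j,h})}\le1.
$$
Define $\phi(q)=0$ outside $\mathcal F_{h-1}(Z)$, and on that set define
$$
\phi(q)=\omega(q)\,\big(1-\ell_j(q,Z_i)\big)\,\ell_j(q,Z_i')\in[0,1].
$$
Let $D=\int\phi\,dG(Z)$ and $U=\int\phi\,dG(Z')$. Averaging over $i$ and $Z_i'$ gives
$$
\mathbb E[D\mid Z]=\int_{\mathcal F_{h-1}(Z)}\omega(q)\big(1-\hat\mu_j(q,Z)\big)\mu_j(q)\,G(Z)(dq)\ge a_h\beta_{h-1}(Z).
$$
One replacement moves each table risk by at most $1/n$, so $\mathcal F_{h-1}(Z)\subseteq\mathcal F_h(Z')$. Given $Z'$, the index $i$ is uniform and the removed record is an independent draw from $P$. Hence
$$
\mathbb E[U\mid Z']\le\int_{\mathcal F_h(Z')}\omega(q)\big(1-\mu_j(q)\big)\hat\mu_j(q,Z')\,G(Z')(dq)\le b_h\beta_h(Z').
$$

For each realization of $(Z,Z',i)$, apply Assumption 1 to the level sets of $\phi$. Integrating over levels and using concavity gives $D\le g(U)$. Applying the assumption to $\mathcal F_{h-1}(Z)$ gives $\beta_{h-1}(Z)\le g(\beta_h(Z'))$. Therefore
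$$
a_h\mathbb E[\beta_{h-1}w(\beta_{h-1})]\le\mathbb E[D\,w(\beta_{h-1}(Z))]\le\mathbb E\big[g(U)\,w(g(\beta_h(Z')))\big].
$$
Jensen's inequality conditional on $Z'$ completes the proof, since $Z'$ has the law of $Z$. ∎

**Proof of Theorem 2.** Taking $w=1$ and using Jensen's inequality gives $a_h\mathbb E\beta_{h-1}\le g(b_h\mathbb E\beta_h)$. Also $\beta_{h-1}\le\beta_h\le1$. Downward induction yields $\mathbb E\beta_h\le m_h$.

Next take $w(x)=\mathbf 1\{x\ge c_{h-1}\}$, so that $w(g(x))\le\mathbf 1\{x\ge c_h\}$. Since $g$ is concave and nonnegative, $g(b_hx)/x$ is nonincreasing for $x>0$. If $c_h>0$, Lemma 5 gives
$$
\mathbb E[\beta_{h-1};\,\beta_{h-1}\ge c_{h-1}]\le\frac{g(b_hc_h)}{a_hc_h}\,\mathbb E[\beta_h;\,\beta_h\ge c_h].
$$
Iterate from $h=1$ to $k$. The first expectation is at least $c\Pr(\beta\ge c)$, and the last is at most $m_k$. This proves the tail bound.

Given $Z$, the number of passing draws is binomial with parameter $\pi$. Thus $\Pr(\underline\pi>\pi)\le\alpha_{\mathrm Q}$. A union bound and (1) give the certificate. ∎

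**Proof of the upper bounds in Theorem 3.** Write
$$
r_h(x)=\log\frac{g(b_hx)}{a_hx},
$$
and fix $0<\xi<(1-\gamma)/2$. We use only indices $h=O(K)=o(n)$. For these, $h\le H$, $\lambda_h=\lambda-o(1)$, and $b_h\ge t(1-\tau)$.

Under zCDP, $g(x)\le x\exp\{2\sqrt{\rho\log(1/x)}\}$. Since $\rho\to0$, uniformly in these $h$ and in $x\in(0,1]$,
$$
r_h(x)\le-\lambda+2\sqrt{\rho\log(1/x)}+o(1). \tag{3}
$$
Under approximate privacy, uniformly for $x\ge e^{-(1-\xi)K}$,
$$
r_h(x)\le-\lambda+\varepsilon+o(1). \tag{4}
$$
In both cases there is a constant $d_\xi>0$ such that $r_h(x)\le-d_\xi$ whenever $x\ge e^{-(1-\xi)K}$ and $n$ is large. Follow the recursion for $m_h$ downward from index $k+\lceil K/d_\xi\rceil$. It never increases, and it contracts by $e^{-d_\xi}$ while above this threshold. Hence
$$
m_k\le e^{-(1-\xi)K}\qquad\text{for any }k=O(K). \tag{5}
$$
Taking $k=0$ gives the upper bound on $\kappa_n$.

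*Concentrated privacy.* Put $y=\sqrt{\log(1/c)}$ and $\Delta=\sqrt K-y$. Then $c_h=\exp\{-(y+h\sqrt\rho)^2\}$. Take $k=\lfloor\Delta/\sqrt\rho\rfloor=O(K)$. By (3) and $\lambda=2\sqrt{\rho K}$,
$$
\sum_{h=1}^kr_h(c_h)\le-2\sqrt\rho\sum_{h=1}^k(\Delta-h\sqrt\rho)+o(K)=-\Delta^2+o(K).
$$
Together with (5), this gives
$$
\limsup K^{-1}\log\Psi(c)\le\gamma-(1-\xi)-(1-\sqrt\gamma)^2=-I(\gamma)+\xi.
$$

*Approximate privacy.* Here $c_h\ge e^{-\varepsilon h}c-h\delta$. Take $k=\lfloor(1-\gamma-2\xi)K/\varepsilon\rfloor$. For large $n$, we have $c_k\ge e^{-(1-\xi)K}$. By (4) and (5),
$$
\limsup K^{-1}\log\Psi(c)\le\gamma-(1-\xi)-\frac{\lambda-\varepsilon}{\varepsilon}(1-\gamma-2\xi)=-I(\gamma)+O(\xi).
$$
Letting $\xi\downarrow0$ finishes both cases. ∎

## Appendix B. A least favorable private mechanism

Fix $\xi\in(0,1/4)$ and take $n$ large. Constants may depend on $\xi,t,\tau,\varepsilon$, except that the constant in $O(\xi)$ does not depend on $\xi$.

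### B.1 Selection weights

Set
$$
\theta=\frac{\lambda}{12\sqrt K},\qquad v_*=\frac{4\log n}{\xi},\qquad V_0=\Big(\frac{1+\xi}{1-\xi}\Big)^2K.
$$
Let $d(v)=\theta$ for $v\le2v_*$. For $v>2v_*$, let
$$
d(v)=\begin{cases}2(1-\xi)\sqrt{\rho v}&\text{under zCDP},\\ (1-\xi)\varepsilon&\text{under approximate privacy}.\end{cases}
$$
The function $d$ is nondecreasing. Also $d(V_0)\le(1+\xi)\lambda$, with equality under zCDP. For integers $y$, define
$$
V_{y+1}=V_y-d(V_y)\quad(y\ge0),\qquad V_y=V_0+(1+\xi)\lambda|y|\quad(y<0).
$$
Consecutive values differ by at most $2\lambda$.

Let $k\ge0$ be the first index with $V_k\le\log\frac{1-c}{2c}$. This threshold equals $\gamma K+o(K)$ and is at least $-\log(2n)$.

Above $2v_*$, each step lowers $\sqrt{V_y}$ by at least $(1-\xi)\sqrt\rho$ under zCDP. Under approximate privacy, it lowers $V_y$ by $(1-\xi)\varepsilon$. The remaining steps number $O(\sqrt K\log n)=o(K)$. In both cases,
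$$
\lambda k\le\big(I(\gamma)+O(\xi)+o(1)\big)K. \tag{6}
$$

### B.2 Candidate releases

Let $F$ and $f$ be the distribution function and mass function of $\mathrm{Binomial}(n,\tau+1/n)$. Put $u_0=\lfloor nt\rfloor$ and $u_1=u_0+k$.

For fixed $i\ge1$, the ratio $f(u_0+1-i)/f(u_0+1)$ tends to $e^{-\lambda i}$. Fatou's lemma gives $\liminf F(u_0)/f(u_0+1)\ge1/(e^\lambda-1)$. Binomial distribution functions are log-concave, so $F(u+1)/F(u)$ is nonincreasing. Hence
$$
F(u+1)\le e^{\lambda+o(1)}F(u)\qquad\text{uniformly for }u\ge u_0. \tag{7}
$$
Set $M=\lfloor1/(nF(u_1))\rfloor$. Since $u_1=nt+o(n)$, we have $M=e^{\Theta(n)}$. By (7),
$$
MF(u_1)\le1/n,\qquad MF(u_0)\ge e^{-\lambda k-o(K)}. \tag{8}
$$

Let $P_0$ be uniform on $\{1,\dots,n^4\}$. Release $0$ has zero loss. For candidates $q=1,\dots,M$, choose all values $\ell(q,x)$ independently from $\mathrm{Bernoulli}(\tau+1/n)$. Call this array a *code*. Define
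$$
N_q(z)=n-\#\{\text{distinct values }x\text{ in }z:\ \ell(q,x)=0\},\qquad y_q(z)=u_1-N_q(z).
$$
One replacement changes $N_q$ by at most one. Also $N_q(z)\ge n\hat\mu(q,z)$, with equality when the records are distinct. For fixed $z$, the variables $N_q(z)$ are independent and satisfy $\Pr(N_q(z)\le u)\le F(u)$, again with equality for distinct records.

Call a code *good* if every candidate has $P_0$-risk in $[\tau,\tau+2/n]$ and
$$
\#\{q:y_q(z)\ge-i\}\le n^2e^{(1+\xi/2)\lambda i}\qquad\text{for every table }z\text{ and integer }i\ge0. \tag{9}
$$
By Hoeffding's inequality, the risk condition fails with probability at most $2Me^{-2n^2}$.

The count $C$ in (9) is a sum of independent indicators. By (7) and (8), its mean is at most $e^{(1+\xi/2)\lambda i}$. The bound $\Pr(C\ge x)\le e^{(e-1)\mathbb EC-x}$ shows that each instance of (9) fails with probability at most $e^{2-n^2}$. It suffices to check $n^{4n}$ tables and $0\le i\le n$. A code is therefore good with probability at least $1-e^{-n^2/2}$.

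Fix a good code. Give release $0$ weight one and candidate $q$ weight $e^{-V_{y_q(z)}}$. Let $W(z)$ be the total weight, and let $G(z)$ sample in proportion to weight. On every table, (9) shows that at most $n^2$ candidates have $y_q\ge0$, and that
$$
\sum_{q:\,y_q\le0}e^{-V_{y_q}}\le n^2e^{-V_0}\sum_{i\ge0}e^{-\xi\lambda i/2}=O(n^2e^{-V_0}). \tag{10}
$$

### B.3 Privacy

**Lemma 6.** For every good code, $G$ belongs to the prescribed privacy class.

*Proof.* Fix neighbors $z,z'$, and let
$$
X(q)=\log\frac{G(z)(q)}{G(z')(q)}.
$$
Expectations in this proof are under $G(z)$. Write $v_q=V_{y_q(z)}$ and $\bar v_q=\min\{v_q,V_0\}$. Call a candidate *light* if $v_q>v_*$. By (9) and (10),
$$
\sum_{q\text{ light}}e^{-v_q+(1-\xi)\bar v_q}\le n^2e^{-\xi v_*}+O(n^2e^{-\xi V_0})=O(n^{-2}). \tag{11}
$$
In particular, light candidates have total weight $O(n^{-2})$.

Between $z$ and $z'$, a light weight changes by a factor of at most $e^{2\lambda}$. Every other weight changes by at most $e^\theta$, because $v_*+2\lambda\le2v_*$. Since $W\ge1$ and $n^{-2}=o(\theta)$,
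$$
W(z')\le e^\theta W(z)+O(n^{-2})\le e^{2\theta}W(z).
$$
The same holds with the tables exchanged. Thus $|X|\le3\theta$ on outputs that are not light, and $|X|\le3\lambda$ on all outputs.

*Approximate privacy.* A light candidate with $y_q(z)\ge1$ has $|X|\le2\theta+(1-\xi)\varepsilon\le\varepsilon$. By (10), candidates with $y_q(z)\le0$ have total probability at most $e^{-K}=\delta$. Hence $|X|\le\varepsilon$ except with probability $\delta$, which proves $(\varepsilon,\delta)$-privacy.

*Concentrated privacy.* Now $\theta=\sqrt\rho/6$. Since $\bar v_q>v_*\to\infty$, every light candidate satisfies
$$
|X(q)|\le2\theta+2(1-\xi)\sqrt{\rho(\bar v_q+2\lambda)}\le2\sqrt{(1-\xi)\rho\,\bar v_q}.
$$
For $s>0$, it follows that $s|X(q)|\le s^2\rho+(1-\xi)\bar v_q$. By (11), uniformly in $s$,
$$
\mathbb E[e^{s|X|};\ \text{light}]\le O(n^{-2})\,e^{s^2\rho}. \tag{12}
$$
We must show that $\mathbb Ee^{sX}\le e^{s(s+1)\rho}$ for all $s>0$.

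If $s\ge\rho^{-1/2}$, then
$$
\mathbb Ee^{sX}\le e^{s\sqrt\rho/2}+O(n^{-2})e^{s^2\rho}\le\big(e^{-1/2}+o(1)\big)e^{s^2\rho}\le e^{s^2\rho}.
$$

If $s<\rho^{-1/2}$, expand $e^{sx}+se^{-x}$ to second order at zero. Its first derivative vanishes there, and its second derivative is at most $s(s+1)e^{|x|/\sqrt\rho}$. Using $\mathbb Ee^{-X}=1$ gives
$$
\mathbb Ee^{sX}\le1+\tfrac12s(s+1)\,\mathbb E\big[X^2e^{|X|/\sqrt\rho}\big].
$$
By (12), the last expectation is at most $\rho e^{1/2}/4+O(n^{-2})$. This is at most $\rho$ because $n\rho\to\infty$. ∎

### B.4 Proof of the lower bounds in Theorem 3

Let $E_q$ be the event that the records are distinct, $N_q\le u_0$, and $N_{q'}>u_1$ for every other candidate $q'$. These events are disjoint.

Suppose the code is good and $E_q$ occurs. Then $q$ passes and is invalid under $P_0$. Its weight is at least $e^{-V_k}\ge2c/(1-c)$. By (10), all other outputs together have weight at most two. Thus
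$$
G(Z)(q)\ge c\qquad\text{on }E_q, \tag{13}
$$
and in particular $\beta\ge c$.

The records are distinct with probability at least $1/2$. Averaging over the random code and using (8) gives
$$
\Pr\Big(\bigcup_qE_q\Big)\ge\tfrac12MF(u_0)(1-1/n)\ge e^{-\lambda k-o(K)}.
$$
Codes that are not good contribute at most $e^{-n^2/2}$, which is negligible. Some good code therefore has $\Pr(\beta\ge c)\ge e^{-\lambda k-o(K)}$. Lemma 6 and (6), followed by $\xi\downarrow0$, give
$$
\liminf K^{-1}\log p_n(c)\ge-I(\gamma).
$$
Since $p_n(c)\le\Psi(c)$, both tail limits follow.

Finally, $\kappa_n\ge c\,p_n(c)$. Taking $c=e^{-\gamma K}$ and letting $\gamma\uparrow1$ gives $\liminf K^{-1}\log\kappa_n\ge-1$. ∎

### B.5 Proof of Theorem 4

Use the construction with $c=1-1/n$, so that $\gamma=0$. Choose $\nu$ with $\sqrt n=o(\nu)$ and $\nu=o(K)$, and put $t'=t-\nu/n$.

Let $P_q$ spread mass $t'$ uniformly over $\{x:\ell(q,x)=1\}$, and mass $1-t'$ uniformly over its complement. If either set is empty, put $P_q=P_0$. This exception does not occur for good codes.

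The law $P_q$ depends only on row $q$ of the code. Averaged over codes, the $P_q^n$-probability that another candidate has $N_{q'}\le u_1$ is thus at most $MF(u_1)\le1/n$. Two applications of Markov's inequality give a good code for which this probability is at most $4/n$ for at least half of the candidates. Fix that code, and let $\mathcal P_n$ consist of the corresponding laws $P_q$.

Under each such law, all atoms have mass $O(n^{-4})$, so the records are distinct with probability $1-o(1)$. Also $n\hat\mu(q,Z)\sim\mathrm{Binomial}(n,t')$. By Chebyshev's inequality, the event
$$
E_q'=E_q\cap\{N_q\ge nt-2\nu\}
$$
has $P_q^n$-probability $1-o(1)$, uniformly over $\mathcal P_n$. On this event, (13) shows that the mechanism returns $q$ with probability at least $1-1/n$. Its true risk is $t'$ and its table risk is at most $t$. This proves the first property.

On $E_q'$, we have $N_q=nt+O(\nu)$. The $P_0$-risk of $q$ is $\mu_0=\tau+O(1/n)$. Writing $d_{\mathrm B}$ for Bernoulli relative entropy,
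$$
\log\frac{dP_q^n}{dP_0^n}=N_q\log\frac{t'}{\mu_0}+(n-N_q)\log\frac{1-t'}{1-\mu_0}=n\,d_{\mathrm B}(t\Vert\tau)+o(K).
$$
Chernoff's bound gives $F(u_0)\le e^{-nd_{\mathrm B}(t\Vert\tau)}$. Hence any audit with the stated power satisfies
$$
\Pr_{P_0}(\text{validate},\,E_q')\ge F(u_0)\,e^{-o(K)}\big(\tfrac12-o(1)\big).
$$
The events $E_q'$ are disjoint. Under $P_0$, each implies $\eta\le1/n$ by (13). Summing over at least $M/2$ candidates and using (8) and (6),
$$
\Pr_{P_0}(\text{validate and }\eta\le1/n)\ge e^{-\lambda k-o(K)}\ge e^{-(I(0)+O(\xi)+o(1))K}.
$$
Letting $\xi$ decrease to zero sufficiently slowly with $n$ proves the second property. ∎
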